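# Deciding Correctness of Tame Graph Traversals via a Treewidth Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact automata-based verification of heap programs usually needs executions of bounded treewidth, which excludes algorithms that take arbitrary graphs as input. We remove this requirement for *tame* allocation-free programs whose data are Booleans and timestamps. A tame program passes a bounded number of times through each node of the tree along which it discovers the heap, and it makes only restricted, read-only accesses through non-tree pointers. Schorr–Waite marking is tame, and so is Tarjan's algorithm for strongly connected components when the low-link is kept in a local variable.

For a given bound, we prove that tameness is decidable. We also prove that total correctness of tame programs is decidable over all finite input heaps, without loop invariants, for existential preconditions and universal postconditions in a logic with reachability. The proof extends the knitted-trees of Faella and Parlato and gives a cutoff: an incorrect tame program fails on an input whose treewidth is at most a computable bound. Dropping any one of the conditions that define tameness makes memory safety undecidable.

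## 1 Introduction

Graph traversals are a standard challenge for program verification. Their inputs contain sharing and cycles, their specifications involve reachability, and their invariants must relate both to the progress of the traversal. Machine-checked proofs of Schorr–Waite marking [17] and of Tarjan's algorithm for strongly connected components [19] rest on invariants designed by hand [2,3,12].

Exact methods that need no invariants usually rely on executions being tree-like. The *knitted-trees* of Faella and Parlato [8] write an entire execution onto its input tree, using a bounded number of records per node. Those authors suggest that the method extends to structures of bounded treewidth. This looks like a natural limit, because monadic second-order logic (MSO) with edge-set quantifiers is undecidable on every graph class of unbounded treewidth [18].

This paper shows that knitted-trees can decide correctness on inputs of unbounded treewidth. We consider allocation-free pointer programs with Booleans and timestamps. An execution discovers its input along a tree, and we call a value *far* if it derives from an input pointer outside that tree. A program is **tame** if it passes through each tree node a bounded number of times and obeys three rules on far values. Roughly, it may read marks and timestamps through a far pointer, combine timestamps by minimum and maximum, and compare a far value with one that is not far. We prove the following.

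1. Given the bound, tameness is decidable. Total correctness of tame programs is decidable for existential preconditions and universal postconditions with reachability atoms (Theorem 4).
2. If a tame program violates such a specification, it does so on an input whose treewidth is at most a computable bound (Theorem 4).
3. Without the bound, or without any one of the rules, memory safety is undecidable (Theorem 5).

```
visit(v):                                  // main program: visit(root)
   d := tick;  low := d
   v→num := d;  v→seen := true;  v→on := true
   v→below := top;  top := v
   a := v→adj
   while a ≠ nil do
      u := a→to
      if not u→seen then low := min(low, visit(u))
      else if u→on  then low := min(low, u→num)
      a := a→next
   if not (low < d) then
      repeat u := top;  top := u→below;  u→on := false;  u→comp := d
      until u = v
   return low
```
**Fig. 1.** Running example: Tarjan's algorithm on adjacency lists.

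*Example.* The program in Fig. 1 should give two vertices the same `comp` value exactly when each reaches the other. It is tame, so this statement about all finite digraphs is an instance of our decidable problem.

To see why treewidth can be ignored, take a path $v_1\to\dots\to v_N$ and give each $v_i$ with $i>1$ a further arc to some earlier vertex. All $(N-1)!$ such graphs drive the program through the same instructions. Some of them contain large grids. Another sends every extra arc to $v_1$ and has treewidth at most two.

Our proof turns this observation into two general properties. The first is **independence**. We record an execution on a spanning tree and omit the targets of the non-tree pointers. Each such pointer has an MSO-definable set of admissible targets, and every combination of admissible targets produces the recorded sequence of steps. The second is **merging**. A counterexample must also satisfy reachability requirements, and these may compete for the same pointer. A Ramsey argument redirects the pointers, preserving all requirements, until those crossing any tree edge have boundedly many targets.

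*Organization of the paper.* Section 2 defines programs, specifications and tameness. Section 3 gives the encoding and proves independence, and Section 4 proves the merging lemma. Section 5 derives the decision procedure and its limits. Sections 6 and 7 discuss related work and open directions. The appendices treat the two example programs and the undecidability results.

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$. A *$k$-ary tree* $T$ is a finite, nonempty, prefix-closed subset of $[k]^*$ with root $\varepsilon$. We write $T_v$ for the subtree rooted at $v$. We use three classical facts.

- **(F1)** From an MSO formula over labeled $k$-ary trees, one can compute a deterministic bottom-up automaton accepting exactly its models, with the values of the free variables marked [6,20].
- **(F2)** Given an MSO sentence and a number $\omega$, it is decidable whether the sentence has a finite model whose Gaifman graph has treewidth at most $\omega$ [4,5].
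- **(F3)** By Ramsey's theorem, for each $m$ one can compute $R(m)$ such that every $m$-coloring of the pairs of a set of size at least $R(m)$ is constant on the pairs of some four elements.

*Heaps.* Fix $k$ pointer fields, identified with $[k]$, and finitely many Boolean fields and *stamp* fields. Stamps are natural numbers.

**Definition 1.** An **input** is a finite set of cells with a distinguished root. Each pointer field holds a cell or $\mathbf{nil}$, each Boolean field holds a truth value, and each stamp field holds $0$. Every cell is reachable from the root.

A *link* is a pair $(u,f)$ of a cell and a pointer field. Its *owner* is $u$, and its *target* is its content in the input. The treewidth of an input is that of the undirected graph formed by its non-nil links. Garbage can be modeled by attaching it through a field that the program never reads.

### Heap-manipulating Programs

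*Syntax.* A program has pointer variables $p,q$ and stamp variables $s,t,t'$, and consists of labeled instructions of the following forms.

| Kind | Instructions |
|---|---|
| Assignments | $p:=q$, $\ p:=\mathbf{nil}$, $\ s:=t$, $\ s:=\mathbf{tick}$, $\ s:=\min(t,t')$, $\ s:=\max(t,t')$ |
| Loads | $q:=p\to f$, $\ s:=p\to g$ |
| Stores | $p\to f:=q$, $\ p\to g:=s$, $\ p\to b:=\mathit{true}$, $\ p\to b:=\mathit{false}$ |
| Tests | the Boolean test $p\to b$, and the comparisons $p=q$ and $s<t$ |
| Termination | $\mathbf{exit}$ |

Here $f$, $g$ and $b$ are pointer, stamp and Boolean fields. Tests have two successor labels, $\mathbf{exit}$ has none, and the other instructions have one. Appendix A removes the recursion from Fig. 1.

*Semantics.* Initially one variable points to the root, the other pointer variables are $\mathbf{nil}$, and the stamp variables are $0$. The expression $\mathbf{tick}$ returns the number of the current step, counted from $1$. An execution stops when it reaches $\mathbf{exit}$ or an instruction that would dereference $\mathbf{nil}$.

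*Assertions.* Assertions refer to the input through unprimed fields and to the current heap through primed fields. Variables $x,y$ range over cells and $X$ over sets of cells. Let $b$ be a Boolean field and $h$ a pointer field, each primed or not. A *set term* $S$ is a Boolean combination of $X$, $\{x\}$, $\{\mathit{root}\}$, $[b]$ and $[h=\mathbf{nil}]$, where brackets denote the set of cells satisfying the condition. The atoms are:

- $S_1\subseteq S_2$.
- $S_1.h\subseteq S_2$: the field $h$ of every cell in $S_1$ is $\mathbf{nil}$ or points into $S_2$.
- $\mathit{unshared}(S)$: the root is not in $S$, and each cell of $S$ is the target of exactly one link.
- $\mathit{reach}_F(S_1,S_2,S_3)$: from every cell of $S_1$, some directed path inside $S_3$ leads to $S_2$. It follows pointer fields in $F$, which may be primed or not.
- $\mathit{conn}_F(x,y,S)$: some path inside $S$ joins $x$ and $y$. It follows unprimed pointer fields in $F$, in either direction.
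- $x.g_1'<y.g_2'$ and $x.g_1'\le y.g_2'$, for stamp fields $g_1,g_2$.

Paths may have length zero, and "inside" includes the endpoints. We write $x\in S$ for $\{x\}\subseteq S$, and $x.h=y$ for $x\in\overline{[h=\mathbf{nil}]}\wedge\{x\}.h\subseteq\{y\}$.

An *existential assertion* is a sentence $\exists\bar X\,\exists\bar x\,\varphi$, where $\varphi$ is a Boolean combination of atoms. A *universal assertion* is the negation of one. A *precondition* is an existential assertion without primed fields, and a *postcondition* is a universal assertion.

**Problem 1.** The **total correctness problem** for $(P,\mathit{Pre},\mathit{Post})$ asks whether, on every input satisfying $\mathit{Pre}$, the program $P$ reaches $\mathbf{exit}$ in a state satisfying $\mathit{Post}$. **Memory safety** is the case $\mathit{Post}=\mathit{true}$.

*Example 1.* For Fig. 1, let $V=[\mathit{vertex}]$ and let $A=\overline V$ be the set of arc cells. The precondition is

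$$\mathit{root}\in V\ \wedge\ V.\mathit{adj}\subseteq A\ \wedge\ A.\mathit{next}\subseteq A\ \wedge\ A.\mathit{to}\subseteq V\ \wedge\ \mathit{unshared}(A),$$

together with inclusions saying that no cell is `seen`, that `to` is non-nil on $A$, and that all remaining pointer fields are nil. Every finite digraph gives such an input after adding a root with an arc to each vertex. Let $x\leadsto y$ abbreviate $\mathit{reach}_{\{\mathit{adj},\mathit{next},\mathit{to}\}}(\{x\},\{y\},V\cup A)$. The postcondition is

$$\forall x,y\in V.\quad x.\mathit{comp}'=y.\mathit{comp}'\ \leftrightarrow\ (x\leadsto y\ \wedge\ y\leadsto x).$$

### Tame Programs

*Discovery.* A step *opens* a link if it loads it and no earlier step has loaded or overwritten it. Initially only the root is *discovered*. Opening a link whose target is an undiscovered cell discovers that cell and adds the link to the *discovery tree*.

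*Near and far values.* The content of a link is **far** if its target is an already discovered cell when the link is opened. Far values stay far when they are copied, stored or loaded. A value loaded through a far pointer is far, and so is a minimum or maximum with a far operand. All other values, including $\mathbf{nil}$, are **near**. We impose three rules.

- **(R1)** A far pointer is dereferenced only by Boolean tests and stamp loads.
- **(R2)** A stamp field that is loaded through a far pointer holds a near value at that moment.
- **(R3)** Every comparison has at least one near operand.

*The lace.* Following [8], we lay an execution prefix on a tree as a sequence of *frames*, called its *lace*. A *start frame* lies at the root, which is the initial position. A step that dereferences a near pointer moves the position to the dereferenced cell. Other steps leave the position unchanged.

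Each step first adds, in order, an *idle frame* at every inner node of the discovery-tree path from the old position to the new one. It then adds a *step frame* at the new position. The *thickness* of the prefix is the largest number of frames at one cell. A single step raises it by at most one.

**Definition 2.** Let $n\ge1$. A program is **$n$-tame** under $\mathit{Pre}$ if, on every input satisfying $\mathit{Pre}$, all steps obey (R1)–(R3) and all finite execution prefixes have thickness at most $n$. It is **tame** if it is $n$-tame for some $n$.

Reading through a far pointer does not move the lace. A tame program may therefore read the same cell arbitrarily often, from anywhere in the heap.

**Proposition 1.** *The program of Fig. 1 is tame under the precondition of Example 1. Schorr–Waite marking is tame on all initially unmarked inputs.*

The proof is in Appendix A.

## 3 Knitted-Trees with Chords: Representing Executions on Graphs

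Fix a program $P$ and a bound $n$. A **run** is a finite execution prefix whose steps obey (R1)–(R3). We encode runs of thickness at most $n$ as trees over a finite alphabet.

**The backbone and its labels.** An *$n$-knitted-tree* $K$ is a $k$-ary tree $T$ in which the label of a node $u$ gives:

- the initial Boolean fields of $u$;
- for each $f\in[k]$ with $uf\notin T$, whether the link $(u,f)$ is nil or a **chord**;
- a log of at most $n$ frames, each a start, idle or step frame.

If $uf\in T$, then $(u,f)$ is a *tree link* with target $uf$. Each frame has an end mark or names its successor, at the same or an adjacent node.

A step frame also records a labeled instruction and two bits. The bit $\mathit{out}$ gives the outcome of a test, or *selects* one operand of a minimum or maximum. The bit $\mathit{far}$ can be $1$ only for Boolean tests, stamp loads, minima and maxima.

The targets of chords are not recorded. A **completion** $w$ maps each chord to a node, and so determines an input $H(K,w)$ with cells $T$.

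### 3.1 Symbolic Values

Suppose that the frames of $K$ form one chain, beginning with a unique start frame. A *location* is a variable or a field of a node. We assign a symbolic value to each location at each point of the chain.

A symbolic pointer is $\mathbf{nil}$, a node or a chord, and only chords are far. Symbolic stamps are frames. Initially all stamp locations hold the start frame, one variable holds $\varepsilon$, and the other pointer variables hold $\mathbf{nil}$. Boolean fields are as labeled. A link holds its target if it is a tree link, $\mathbf{nil}$ if it is nil, and itself if it is a chord.

A step frame $i$ at node $u$ acts as follows.

- Copies between variables and $p:=\mathbf{nil}$ have their usual effect. The instruction $s:=\mathbf{tick}$ writes $i$ to $s$. Tests write nothing.
- If $\mathit{far}=0$, a load or store acts on the corresponding field of $u$, and a minimum or maximum copies its selected operand.
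- If $\mathit{far}=1$, a stamp load writes $i$, and we call $i$ a *probe*. A minimum or maximum also writes $i$, and we call $i$ a *gate*.

The start frame and the tick frames are the *near stamps*, ordered by the chain. Probes and gates are far. The *operands* of a gate are the symbolic values of its two arguments just before it.

*Bounds and supports.* A *bound* is an expression $z\bowtie c$, where $z$ is a symbolic stamp, $c$ is a near stamp and ${\bowtie}\in\{<,\le,>,\ge\}$. A comparison of a far stamp with a near one *records* the bound expressed by its outcome bit.

The *support* of $z\bowtie c$ is the least set that contains $z$ and, with each gate, contains:

- both operands, if the gate is a maximum and ${\bowtie}\in\{<,\le\}$, or a minimum and ${\bowtie}\in\{>,\ge\}$;
- the selected operand otherwise.

Supports replace a condition on many chords by separate conditions on each of them. For instance, one small operand suffices for a minimum to be small, and it does not have to be the smallest.

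### 3.2 Consistency and Admissibility

The tree $K$ is **consistent** if the following hold.

- **(C1)** Its frames form one chain from a unique start frame at $\varepsilon$. The recorded instructions follow the control flow of $P$ from its first label, according to the outcome bits. The frames are placed on $T$ as in Section 2, with only dereferences having $\mathit{far}=0$ allowed to change the position.
- **(C2)** A dereferenced pointer holds the node of the frame if $\mathit{far}=0$, and a chord if $\mathit{far}=1$. A minimum or maximum has $\mathit{far}=1$ exactly when an argument is far. Every comparison has a near operand.
- **(C3)** The bit $\mathit{out}$ is correct for comparisons of two near values, and for Boolean tests, minima and maxima with $\mathit{far}=0$.
- **(C4)** For every recorded bound $z\bowtie c$, each near stamp $c'$ in its support satisfies $c'\bowtie c$.

A node $y$ is **admissible** for a chord $e$ if the following hold.

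- **(A1)** If frame $i$ opens $e$, then $y=\varepsilon$ or the tree link into $y$ is opened before $i$.
- **(A2)** Every Boolean test through $e$, and every comparison of $e$ with a near pointer, has its recorded outcome when $e$ is replaced by $y$.
- **(A3)** For every probe $i$ that loads a field $g$ through $e$, the field $g$ of $y$ holds a near stamp just before $i$. We denote that stamp by $\mathit{read}(i,y)$.
- **(A4)** For every recorded bound $z\bowtie c$, each probe $i$ through $e$ in its support satisfies $\mathit{read}(i,y)\bowtie c$.

A completion $w$ is admissible if $w(e)$ is admissible for every chord $e$. None of these conditions on $e$ mentions the target of another chord.

**Lemma 1 (Definability).** *Given $P$ and $n$, one can compute MSO formulas over $K$ that define the symbolic values, the supports, consistency, and the relation "$y$ is admissible for $e$".*

*Proof.* A frame, field or chord is a node paired with an element of a fixed finite set. Variables and constants can be attached to the root. Hence MSO can quantify over these objects and over sets of them, and it can define transitive closures. In particular, it defines the order of the chain and the paths in $T$.

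The location that a frame writes is determined by its record and its node. So the last frame that writes a location $\ell$ before a given point is definable. If there is none, $\ell$ has its initial value. Otherwise that frame writes a constant, or writes itself, or copies a location that is again determined by its record and its node. Following these copies backwards is a transitive closure, and it yields the symbolic value of $\ell$.

Supports are transitive closures of definable operand relations. The conditions (C1)–(C4) and (A1)–(A4) are first-order in the relations just defined. ∎

### 3.3 Relations with Runs

Let $K$ be consistent and $w$ admissible. Each symbolic value $z$ then has a *denotation* $[\![z]\!]$.

- Nodes, Booleans and $\mathbf{nil}$ denote themselves, and $[\![e]\!]=w(e)$ for a chord $e$.
- The start frame denotes $0$, and a tick frame denotes its step number.
- A probe $i$ through $e$ denotes $[\![\mathit{read}(i,w(e))]\!]$.
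- A gate denotes the minimum or maximum of the denotations of its operands, whichever operand it selects.

The pair $(K,w)$ is *faithful* if every gate has the same denotation as its selected operand.

**Lemma 2.** *If all probes and near stamps $z'$ in the support of $z\bowtie c$ satisfy $[\![z']\!]\bowtie[\![c]\!]$, then $[\![z]\!]\bowtie[\![c]\!]$. If $(K,w)$ is faithful, the converse holds.*

*Proof.* Let ${\bowtie}\in\{<,\le\}$; the other cases are dual. A maximum satisfies the bound if both operands do, and a minimum does if its selected operand does. Operands precede their gate, so induction along the chain proves the first claim.

Conversely, if a maximum satisfies the bound, then both operands do. If a minimum does, then so does its selected operand, by faithfulness. Hence the bound propagates from $z$ to its whole support. ∎

**Theorem 1 (Independence).**

1. *Let $K$ be consistent and let $w$ be any admissible completion. Then $P$ has a run on $H(K,w)$ whose lace and instructions are those of $K$. Throughout this run, each location holds the denotation of its symbolic value. A variable or stamp field holds a far value exactly when its symbolic value is far.*
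2. *Up to renaming cells, every run of thickness at most $n$, on any input, arises in this way from a faithful pair $(K,w)$.*

*Proof.* (1) We argue by induction on the steps, with two additional claims. The near/far distinction also agrees on pointer fields that have been opened or overwritten. Moreover, the discovered cells are the root and the nodes whose incoming tree link has been opened. All claims hold initially.

Consider the next step. By (C1) it has the correct instruction. By (C2) it dereferences no $\mathbf{nil}$ and obeys (R3), and a dereference through a near pointer accesses the node of the frame. The restriction on the bit $\mathit{far}$ gives (R1), and (A3) gives (R2).

If the step opens a tree link, the target was undiscovered by the induction hypothesis. It becomes discovered, and the loaded value is near. If the step opens a chord, the target is already discovered by (A1), and the value is far. All values written agree with their denotations and have the right near/far status, using (C2) and (C3) for minima and maxima.

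A test involving only near values has its recorded outcome by (C3). A test involving a far pointer has it by (A2). A comparison involving a far stamp has it by (C4), (A4) and Lemma 2. Finally, the discovery tree is a subtree of $T$, so (C1) gives the correct lace.

(2) Every cell is reachable, so the discovery tree extends to a spanning tree directed away from the root. The added links lead to undiscovered cells and were therefore never opened. Name each cell by its address in this tree. Declare the remaining non-nil links to be chords, and let $w$ give their targets.

Record the lace, the actual test outcomes and the actual uses of far values. At each minimum or maximum, select an operand that attains it. By induction on the steps, the symbolic values describe the actual ones, so the pair is faithful. Conditions (C1)–(C3) and (A2) hold by construction and by (R1) and (R3). An opened chord discovered nothing, which gives (A1). Rule (R2) gives (A3). Every recorded bound is true, so the converse part of Lemma 2 gives (C4) and (A4); its proof does not use these two conditions. ∎

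## 4 Properties of Completions

Admissible targets can be chosen independently, but a specification constrains them jointly. We now isolate the problem of meeting such constraints.

An *arrow* is an MSO-definable map $h$ sending each node to a node, a chord or $\mathbf{nil}$. Under a completion $w$, it *leads* from $u$ to $h(u)$ if this is a node, and to $w(h(u))$ if it is a chord.

**Definition 3.** A **completion problem** is given over knitted-trees with finitely many additional node marks. It consists of an MSO sentence $\theta$, an MSO formula $\beta(e,y)$, and $r\ge0$ *demands* of the following kinds.

- A *forward demand* has MSO-definable sets $X,Y,Z$ and finitely many arrows. It requires that from every node of $X$, these arrows lead to $Y$ along a path inside $Z$.
- A *path demand* has two marked nodes, an MSO-definable set $Z$ and a set $F\subseteq[k]$. It requires a path inside $Z$ between the two nodes, using links of $H(K,w)$ with fields in $F$, in either direction.

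All the formulas are evaluated on $K$ alone. A **solution** is a pair $(K,w)$ such that $K$ satisfies $\theta$, $\beta(e,w(e))$ holds for every chord $e$, and all demands are met.

**Locality.** By (F1), a deterministic automaton with state set $Q$ recognizes $\beta$ on trees with a marked chord and a marked node. For a chord $e$ owned by a node of $T_v$, let $q_v(e)$ be the state at $v$ when only $e$ is marked. For $y\in T_v$, define $q_v(y)$ in the same way.

**Lemma 3 (Locality).**

1. *Let $e,e'$ be owned in $T_v$, with $q_v(e)=q_v(e')$. Then $\beta(e,y)\leftrightarrow\beta(e',y)$ for all $y\notin T_v$, and $q_u(e)=q_u(e')$ for every ancestor $u$ of $v$.*
2. *Let $y,y'\in T_v$, with $q_v(y)=q_v(y')$. Then $\beta(e,y)\leftrightarrow\beta(e,y')$ for every chord $e$ owned outside $T_v$.*

*Proof.* In each case, the two marked trees agree outside $T_v$ and produce the same state at $v$. ∎

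**Merging.** Under a completion, a chord *crosses* $v$ if exactly one of its owner and its target lies in $T_v$. Put

$$B=2\cdot 3^r\cdot|Q|\cdot R(3^r).$$

**Lemma 4 (Merging).** *If $K$ has a completion that makes it a solution, then it has one in which, for every node $v$, the chords crossing $v$ have fewer than $B$ distinct targets.*

Sending all interchangeable chords to one target does not work, since it may trap a path in a cycle. Different demands may also traverse these chords in opposite orders. We therefore merge two pairs of targets at once.

*Proof.* We choose an extremal solution and show that a node with too many targets would allow us to improve it.

*Witnesses.* A witness for a path demand is a simple path that meets it. A witness for a forward demand consists of a set $U$ with $X\subseteq U\subseteq Z$ and a choice of one arrow at every node of $U\setminus Y$. From every node of $U$, the chosen arrows must stay in $U$ and eventually reach $Y$. We call this the *walk* from that node. If the demand is met, a witness exists: take all nodes that reach $Y$ inside $Z$, and choose arrows that decrease the distance to $Y$.

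Given witnesses, the *usage* of a chord $e$ is a vector with one entry per demand. For a forward demand, the entry says whether some chosen arrow takes the value $e$ at the node where it is chosen. For a path demand, it says whether the path traverses $e$ forwards, backwards or not at all. There are at most $3^r$ usages.

*An extremal solution.* The *signature at $v$* of a chord $e$ crossing $v$ is the triple

$$\big(\text{usage of }e,\ q,\ w(e)\big),$$

where $q=q_v(e)$ if the owner lies in $T_v$, and $q=q_v(w(e))$ otherwise. Let $N_v$ be the number of distinct signatures at $v$. Let $L$ be the total length of the witnesses for path demands. List the nodes in preorder as $v_1,v_2,\dots$. Among the solutions with tree $K$ and their witnesses, choose one that minimizes

$$(L,\ N_{v_1},\ N_{v_2},\ \dots)$$

lexicographically. It suffices to show that $N_v<B$ for all $v$.

Suppose that $N_v\ge B$. Classify the chords crossing $v$ by their usage, their state $q$, and whether their owner lies in $T_v$. Some class $C$ has a set $D$ of at least $R(3^r)$ distinct targets. By Lemma 3,

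$$\beta(e,y)\quad\text{holds for all }e\in C\text{ and }y\in D. \tag{1}$$

Call a demand *active* if its witness uses the chords of $C$. The witnesses of the other demands use none of them.

*Four homogeneous targets.* Each active demand $j$ defines a strict partial order $\prec_j$ on $D$.

For a forward demand, $D\subseteq U$. Put $y\prec_j y'$ if the walk from $y$ passes through a chord of $C$ with target $y'$. From there it continues as the walk from $y'$, so $\prec_j$ is transitive. It is irreflexive because walks terminate.

For a path demand, the witness is simple and traverses all chords of $C$ in the same direction. Hence each $y\in D$ is the target of exactly one chord $e_y\in C$. Put $y\prec_j y'$ if $e_y$ comes before $e_{y'}$ on the path.

Enumerate $D$. Color each pair, with $y$ enumerated before $y'$, by recording for every active $j$ whether $y\prec_j y'$, $y'\prec_j y$, or neither. By (F3) there are distinct $y_1,y_2,y_3,y_4\in D$ such that, for each active $j$, they are pairwise incomparable, or

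$$y_1\prec_j y_2\prec_j y_3\prec_j y_4, \tag{2}$$

or the reverse of (2) holds.

*The redirection.* Redirect the chords of $C$ with target $y_2$ to $y_4$, and those with target $y_3$ to $y_1$. By (1), all chords still satisfy $\beta$. Inactive demands are unaffected. The operation is unchanged if we reverse the numbering of the four targets, so the reverse of (2) needs no separate treatment.

*Forward demands survive.* Keep the set $U$ and the chosen arrows of an active forward demand. A new walk agrees with the old one until it meets a redirected chord, which takes it to $y_1$ or $y_4$. It suffices to check that the new walks from these two nodes reach $Y$.

If the four targets are incomparable, neither old walk meets a redirected chord. If (2) holds, the old walk from $y_4$ meets none. The old walk from $y_1$ meets a chord of $C$ into $y_2$ before one into $y_3$, since otherwise $y_3\prec_j y_2$. So the new walk from $y_1$ arrives at $y_4$ and then reaches $Y$.

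*Active path demands get shorter.* Their orders are total, so assume (2), and write $e_i$ for $e_{y_i}$. If the path traverses $C$ forwards, follow it through $e_2$, which now leads to $y_4$, and continue with the part after $e_4$. If it traverses $C$ backwards, follow it until $y_1$. Then traverse $e_3$ backwards, which is now possible, and continue with the part after $e_3$.

Both cases give a strictly shorter simple path inside $Z$. By the minimality of $L$, no path demand is active. Consequently $L$ and all usages are unchanged.

*The signatures decrease.* At $v$, the signatures of class $C$ with targets $y_2$ and $y_3$ disappear, and no new signature appears. Thus $N_v$ decreases. Now let $u$ precede $v$ in preorder. Then $T_v$ lies inside $T_u$ or is disjoint from it. We show that $N_u$ does not increase.

- *The owners of $C$ lie in $T_v$.* Let $e$ be redirected, and let $e'\in C$ be an unchanged chord whose target is the new target of $e$. Their owners lie on the same side of $T_u$, so $e$ now crosses $u$ exactly when $e'$ does. In that case their signatures at $u$ agree. This is immediate if the common target lies in $T_u$, and follows from Lemma 3(1) if the owners do. Hence no new signature appears at $u$.
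- *The targets of $C$ lie in $T_v$.* Old and new targets lie on the same side of $T_u$, so the set of chords crossing $u$ is unchanged. Consider a chord that crosses $u$, has the usage of $C$, and has old target $y_2$ or $y_3$. Its owner is outside $T_v$, so it belongs to $C$ and is redirected. Therefore two chords with equal signatures at $u$ still have equal signatures afterwards.

The new solution is lexicographically smaller, which is a contradiction. ∎

**Theorem 2.** *Given a completion problem, one can compute a number $\omega$ with the following property. If $(K,w)$ is a solution, there is a solution $(K,w')$ such that $H(K,w')$ has treewidth at most $\omega$. Moreover, it is decidable whether a solution exists.*

*Proof.* Take $w'$ from Lemma 4. For a node $y$, let $S_y$ be the smallest connected subset of $T$ that contains $y$ and the owners of all chords with target $y$. Give each node $x$ the bag consisting of its parent, if any, and all $y$ with $x\in S_y$.

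Both ends of each tree link lie in the bag of its target. Both ends of each chord lie in the bag of its owner. A node $y$ occurs in the bags of $S_y$ and of the children of $y$, and these form a connected set. So the bags form a tree decomposition.

If $x\in S_y$ and $x\ne y$, then a chord with target $y$ crosses $x$ or a child of $x$. Each bag therefore has at most $(k+1)B+2$ elements, and we take $\omega=(k+1)B+1$.

Finally, view $(K,w)$ as a structure with child relations, labels, and one chord relation per field. Its Gaifman graph is the graph of $H(K,w)$. Being a solution is MSO-definable on such structures, since being a tree and reachability both are. By (F2) we can decide whether a solution of treewidth at most $\omega$ exists. ∎

## 5 Reasoning about Tame Programs

**The Exit Status Problem.** As in [8], we reduce verification to questions about how a run ends. Fix $n\ge1$. The *pending instruction* of a run is the next one to be executed. A run of thickness at most $n+1$ has status:

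- **C** if the pending instruction is $\mathbf{exit}$;
- **E** if the pending instruction would dereference $\mathbf{nil}$;
- **V** if the pending instruction would violate one of (R1)–(R3);
- **O** if the thickness is $n+1$.

A run may have several statuses or none.

**Problem 2.** An instance of the **exit status problem** consists of $P$, $n$, a status $\sigma$ and an existential assertion $\Psi$. It asks whether some input has a run of thickness at most $n+1$ that has status $\sigma$ and ends in a state satisfying $\Psi$.

**Theorem 3.** *The exit status problem is decidable. From an instance one can compute $\omega$ such that a positive answer is witnessed by an input of treewidth at most $\omega$.*

*Proof.* We reduce the instance to finitely many completion problems over $(n+1)$-knitted-trees.

*Removing negation.* Push negations to the atoms, and replace negated atoms as follows, using fresh existential variables.

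- A negated stamp atom is a stamp atom with its sides exchanged.
- $\neg(S_1\subseteq S_2)$ becomes $x\in S_1\setminus S_2$.
- $\neg(S_1.h\subseteq S_2)$ becomes $x\in S_1\setminus[h=\mathbf{nil}]\ \wedge\ \{x\}.h\subseteq\overline{S_2}$.
- $\neg\mathit{unshared}(S)$ says that $\mathit{root}\in S$, or that two distinct links have the same target in $S$. The latter is a disjunction over pairs of fields, using formulas $x.f=y$.
- $\neg\mathit{reach}_F(S_1,S_2,S_3)$ becomes the conjunction of $x\in S_1\cap X$, $\ X\cap S_3\subseteq\overline{S_2}$, and $(X\cap S_3).h\subseteq X$ for all $h\in F$.
- $\neg\mathit{conn}_F(x,y,S)$ becomes the conjunction of $x\in X$, $\ y\in\overline{X\cap S}$, and, for all $f\in F$, both $(X\cap S).f\subseteq X$ and $(S\setminus X).f\subseteq\overline{X\cap S}$.

In the last two cases, the conditions keep every permitted path from $x$ inside $X$ and away from its goal. Conversely, if the atom fails, take $X$ to be the set of cells with no permitted path to the goal. After distributing disjunctions, we may assume that the matrix of $\Psi$ is a conjunction of atoms. We encode its variables by marks on $K$.

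*The run and its status.* By Lemma 1, let $\theta$ express consistency and well-formedness of the marks, and let $\beta$ express admissibility. The statuses **C**, **E** and **O**, and violations of (R1) or (R3), depend only on $K$. They are added to $\theta$.

A violation of (R2) gives a separate completion problem. There, $\theta$ says that the pending instruction loads a stamp field $g$ through a chord. The formula $\beta(e,y)$ also requires that, if $e$ is this chord, the final symbolic value of the field $g$ of $y$ is far.

*The atoms.* Each pointer field $h$ defines an arrow, namely its initial symbolic value if $h$ is unprimed and its final one if $h$ is primed. All set terms are definable on the marked tree, because Boolean fields do not depend on $w$ and chords never denote $\mathbf{nil}$. We translate the atoms as follows.

- An inclusion $S_1\subseteq S_2$ is added to $\theta$.
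- For $S_1.h\subseteq S_2$, the sentence $\theta$ requires $h(u)\in S_2$ whenever $u\in S_1$ and $h(u)$ is a node. The formula $\beta(e,y)$ requires $y\in S_2$ whenever $e=h(u)$ for some $u\in S_1$.
- For $\mathit{unshared}(S)$, add $\varepsilon\notin S$ to $\theta$ and $y\notin S$ to $\beta$.
- A $\mathit{reach}$ atom becomes a forward demand, and a $\mathit{conn}$ atom becomes a path demand.
- For a stamp atom, let $z_1,z_2$ be the final symbolic values of its two sides. Mark two near stamps $c_1,c_2$, and require in $\theta$ that they satisfy the comparison. Add (C4) to $\theta$ and (A4) to $\beta$ for the four bounds $z_j\le c_j$ and $z_j\ge c_j$, where $j=1,2$.

*Correctness.* A solution gives a run with status $\sigma$ by Theorem 1(1). Its final state satisfies all the atoms. For stamp atoms this holds because Lemma 2 gives $[\![z_j]\!]=[\![c_j]\!]$.

Conversely, a witnessing run gives a faithful pair by Theorem 1(2). Mark the witnesses of $\Psi$. Every stamp value in the run is $0$ or the result of a tick, so we can choose each $c_j$ with $[\![c_j]\!]=[\![z_j]\!]$. By the converse part of Lemma 2, the added conditions hold, and the pair is a solution. Both claims now follow from Theorem 2. ∎

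### 5.1 Verifying Total Correctness

**Theorem 4.** *Given a program $P$, a precondition $\mathit{Pre}$, a postcondition $\mathit{Post}$ and $n\ge1$, all as in Section 2:*

1. *It is decidable whether $P$ is $n$-tame under $\mathit{Pre}$.*
2. *If it is, total correctness of $(P,\mathit{Pre},\mathit{Post})$ is decidable.*
3. *One can compute $\omega$ such that, if $P$ is $n$-tame and totally correct on the inputs of treewidth at most $\omega$ satisfying $\mathit{Pre}$, then it is $n$-tame and totally correct on all inputs satisfying $\mathit{Pre}$.*

*Proof.* We claim that $P$ is $n$-tame exactly when the instances with $(\sigma,\Psi)=(\mathbf V,\mathit{Pre})$ and $(\mathbf O,\mathit{Pre})$ are both negative. A positive instance clearly contradicts $n$-tameness. Conversely, consider the first step of an execution that breaks a rule or raises the thickness above $n$. If it breaks a rule, the preceding steps form a run with status **V**. Otherwise, the prefix ending with this step is a run with status **O**.

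If $P$ is $n$-tame, its execution on an input with $N$ cells satisfying $\mathit{Pre}$ has at most $nN$ steps. It is therefore a run with status **C** or **E**. So $P$ is totally correct exactly when $(\mathbf E,\mathit{Pre})$ and $(\mathbf C,\mathit{Pre}\wedge\neg\mathit{Post})$ are both negative. The last assertion is existential.

Theorem 3 decides all four instances. For the third claim, take the largest of their four treewidth bounds. ∎

**Algorithm GraphVerify.** The user need not supply $n$. For $n=1,2,\dots$, solve the four instances above and apply the first matching case.

1. If the instance for **E** or **C** is positive, report *incorrect*.
2. If the instance for **V** is positive, report *not tame*.
3. If the instance for **O** is negative, report *correct*.

If no case applies, continue with the next $n$.

**Corollary 1.** *Every answer of GraphVerify is right. On a program that is tame under the given precondition, it terminates with the answer "correct" or "incorrect".*

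*Proof.* Positive instances are witnessed by actual runs, which justifies the first two answers. The third is justified by the proof of Theorem 4. For an $n$-tame program, the instance for **V** is always negative, and the instance for **O** is negative in round $n$. ∎

By Proposition 1, the algorithm decides every postcondition of our logic for the program of Fig. 1 and for Schorr–Waite marking, under their stated preconditions.

### 5.2 The Limits of Tameness

Each rule prevents a program from relating the targets of different chords. Without it, a program can force the chords to form an injection and can thereby compare cardinalities.

**Theorem 5.** *Memory safety is undecidable for the class of programs obtained from Definition 2 by any one of the following changes:*

1. *allowing Boolean stores through far pointers;*
2. *allowing pointer loads through far pointers;*
3. *dropping (R2);*
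4. *dropping (R3);*
5. *dropping the bound on thickness.*

*In the first four cases this holds even when a valid thickness bound is supplied.*

The proof is in Appendix B.

## 6 Related Work

The backbone, frames, lace and exit statuses come from Faella and Parlato [8], as does the strategy of raising the bound until no overflow remains. Their method supports allocation and arbitrary data theories on tree inputs, and reduces memory safety to constrained Horn clauses. We restrict the data and omit allocation, and obtain a decision procedure for functional correctness on graphs.

Madhusudan and Parlato [13] explain many decidability results through bounded treewidth of executions. Inverso et al. [10] analyze program behaviors up to a chosen treewidth. Decidable classes of heap programs that need no invariants include the single-pass list programs of Alur and Černý [1] and the streaming-coherent programs on forests of Mathur et al. [14]. Tame programs can read every edge of an arbitrary graph, so their executions have no treewidth bound. Our bound applies only to a suitably chosen counterexample. Esen, Rümmer and Weber [7] encode general heap programs exactly into integer programs, without giving a decision procedure.

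Several logics go beyond trees. The pointer assertion logic engine [16] supports extra pointers that a tree backbone determines. Field constraint analysis, due to Wies et al. [21], lets a formula specify a set of possible targets for such a pointer. Our formula $\beta$ is a nondeterministic field constraint in their sense. Here the constraint is derived from a whole execution, and the merging lemma handles reachability through the constrained fields.

Yorsh et al. [22] prove a tree-like model property for a reachability logic on arbitrary graphs, and apply it to programs annotated with loop invariants. Their construction splits and merges nodes. Feldmann and Marx [9] bound the treewidth of minimal directed Steiner networks, which are obtained by deleting edges. We can do neither, because our nodes carry an execution and every chord must keep an admissible target.

Kotek, Veith and Zuleger [11] combine MSO on a part of bounded treewidth with two-variable counting logic on the rest. Their proof swaps edges of equal type, and this is the closest precedent for our redirection. Their additional edges lie outside the MSO vocabulary, so the MSO part cannot state reachability through them.

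Bornat [2], Lammich and Neumann [12] and Chen et al. [3] verify our example algorithms in interactive or annotation-based systems. We know of no earlier class of programs containing these algorithms for which functional correctness on all finite graphs is decidable without invariants.

## 7 Conclusions and Directions for Future Research

For tame programs over Booleans and timestamps, unbounded treewidth of the input is no obstacle to deciding the specifications of Section 2. A knitted-tree constrains each non-tree pointer separately, and reachability requirements can be met with few targets across every tree edge. Several questions remain open.

*Efficiency.* The procedure has not been implemented. Its cutoff depends on an automaton obtained from MSO and on a Ramsey number, and we claim no practical bound. A direct construction of the automaton may give much smaller cutoffs.

*More traversals.* Tameness is a property of an implementation. Updating a low-link field of the current vertex after every arc gives unbounded thickness when degrees are unbounded. Reading the low-link of an already visited vertex can violate (R2). Breadth-first search has unbounded thickness, and nested depth-first search violates (R1). By Theorem 5, covering these programs requires more than dropping a condition.

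*Richer specifications.* Our logic has no atom for symmetry of adjacency lists or for acyclicity, and it does not allow quantifier alternation. It would be useful to know which such additions preserve the merging lemma.

## References

1. Alur, R., Černý, P.: Streaming transducers for algorithmic verification of single-pass list-processing programs. In: POPL (2011)
2. Bornat, R.: Proving pointer programs in Hoare logic. In: MPC (2000)
3. Chen, R., Cohen, C., Lévy, J.-J., Merz, S., Théry, L.: Formal proofs of Tarjan's algorithm in Why3, Coq, and Isabelle. arXiv:1810.11979 (2018)
4. Courcelle, B.: The monadic second-order logic of graphs I: Recognizable sets of finite graphs. Inf. Comput. **85**(1) (1990)
5. Courcelle, B., Engelfriet, J.: Graph Structure and Monadic Second-Order Logic. Cambridge University Press (2012)
6. Doner, J.: Tree acceptors and some of their applications. J. Comput. Syst. Sci. **4**(5) (1970)
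7. Esen, Z., Rümmer, P., Weber, T.: Sound and complete invariant-based heap encodings. arXiv:2504.15844 (2025)
8. Faella, M., Parlato, G.: Verifying tree-manipulating programs via CHCs. arXiv:2505.14092 (2025)
9. Feldmann, A.E., Marx, D.: The complexity landscape of fixed-parameter directed Steiner network problems. In: ICALP (2016)
10. Inverso, O., La Torre, S., Parlato, G., Tomasco, E.: Verifying programs by bounded tree-width behavior graphs. In: EUMAS (2023)
11. Kotek, T., Veith, H., Zuleger, F.: Monadic second order finite satisfiability and unbounded tree-width. In: CSL (2016). arXiv:1505.06622
12. Lammich, P., Neumann, R.: A framework for verifying depth-first search algorithms. In: CPP (2015)
13. Madhusudan, P., Parlato, G.: The tree width of auxiliary storage. In: POPL (2011)
14. Mathur, U., Murali, A., Krogmeier, P., Madhusudan, P., Viswanathan, M.: Deciding memory safety for single-pass heap-manipulating programs. Proc. ACM Program. Lang. **4**(POPL) (2020)
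15. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
16. Møller, A., Schwartzbach, M.I.: The pointer assertion logic engine. In: PLDI (2001)
17. Schorr, H., Waite, W.M.: An efficient machine-independent procedure for garbage collection in various list structures. Commun. ACM **10**(8) (1967)
18. Seese, D.: The structure of the models of decidable monadic theories of graphs. Ann. Pure Appl. Log. **53**(2) (1991)
19. Tarjan, R.: Depth-first search and linear graph algorithms. SIAM J. Comput. **1**(2) (1972)
20. Thatcher, J.W., Wright, J.B.: Generalized finite automata theory with an application to a decision problem of second-order logic. Math. Syst. Theory **2**(1) (1968)
21. Wies, T., Kuncak, V., Lam, P., Podelski, A., Rinard, M.: Field constraint analysis. In: VMCAI (2006)
22. Yorsh, G., Rabinovich, A., Sagiv, M., Meyer, A., Bouajjani, A.: A logic of reachable patterns in linked data-structures. In: FoSSaCS (2006). arXiv:0705.3610

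## A Two Tame Programs

This appendix proves Proposition 1.

### A.1 Tarjan's Algorithm

*Removing recursion.* We keep activation records in the heap, in the manner of [8, Appendix A]. A variable `site` points to the arc cell from which the current call was made. A call from an arc cell `a` saves `v`, `d`, `low` and `site` in scratch fields of `a`, and then sets `site` to `a`. A return exits if `site` is nil. Otherwise it copies the result to a variable, sets `a` to `site` and reloads the saved values. Each arc cell makes at most one call.

*The rules.* Arc cells are unshared, so pointers to them are near. A newly discovered vertex is marked `seen` before another `to` link is opened. Hence a far pointer always points to a seen vertex and is never passed to `visit`. It is dereferenced only to test `seen` and `on` and to load `num`, which holds the result of a tick. This gives (R1) and (R2). All pointer comparisons are between near values, and the only stamp comparison has the near operand `d`. This gives (R3).

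*Thickness.* Order the discovery tree so that a `to`-child precedes a `next`-child. Vertices are then pushed in preorder. Outside the repeat loops, the lace follows a depth-first tour of this tree and takes a bounded number of steps at each cell.

Consider the repeat loop of the call on $v$. Earlier repeat loops within this call stopped at vertices pushed after $v$. So this loop pops the set $C$ of descendants of $v$ that are still on the stack, including $v$.

If a proper descendant $u$ of $v$ was popped earlier, this happened at the end of the call on $u$ or on an ancestor of $u$. By then, all descendants of $u$ had been pushed after $u$, so they were popped too. Thus $C$, together with the arc cells of its members, forms a connected subtree.

The loop starts in this subtree and visits $C$ in reverse preorder. The descendants of any node form an interval in that order, so each edge is crossed at most three times. The loop takes a bounded number of steps per popped vertex. Different repeat loops use disjoint subtrees, and therefore the thickness is bounded by a constant. ∎

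### A.2 Schorr–Waite Marking

```
t := root;  p := nil
while p ≠ nil or (t ≠ nil and not t→m) do
   if t ≠ nil and not t→m then                                  // push
      q := p;  p := t;  p→m := true;  p→c := false;  t := p→l;  p→l := q
   else if not p→c then                                         // swing
      q := p→l;  p→l := t;  t := p→r;  p→r := q;  p→c := true
   else                                                         // pop
      q := t;  t := p;  p := t→r;  t→r := q
```

The precondition is $[m]=\emptyset$. The postcondition says that exactly the cells reachable through `l` and `r` are marked, and that both fields are restored. With $\leadsto$ denoting reachability along these two fields, it is the universal assertion

$$\forall x,y.\quad \big(x\in[m']\leftrightarrow \mathit{root}\leadsto x\big)\ \wedge\bigwedge_{f\in\{l,r\}}\big(x.f'=y\leftrightarrow x.f=y\big).$$

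Links are opened only by pushes and swings, and a cell discovered there is pushed and marked in the next iteration. Hence a far value of `t` always points to a marked cell and is never pushed. It is only copied, stored, compared with $\mathbf{nil}$, or used to test `m`.

By induction, `p` and the reversed pointers behind it are near and follow the discovery tree towards the root. So all three rules hold. A near, non-nil `t` is a child of `p`, or is the root if `p` is nil. Each cell is pushed, swung and popped at most once, and each iteration works within distance one of that cell. The thickness is therefore bounded by a constant. ∎

## B Proof of Theorem 5

We reduce from the halting problem for two-counter machines started with zero counters [15]. Given a machine $M$, we construct a program that dereferences $\mathbf{nil}$ on some input exactly when $M$ halts. The precondition says that two Boolean fields, `seen` and `flag`, are false everywhere. Other Boolean fields encode a letter in each cell. Whenever a check below fails, the program exits normally.

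*Reading a computation.* The program first follows `next` from the root. At each cell it checks that `seen` is false, sets it, and stores a tick in the field `id`. If it reaches $\mathbf{nil}$, it has discovered a list whose cells have distinct positive `id` values.

Using its finite control, it checks that the list spells a sequence of blocks $q\,\mathtt a^i\,\mathtt b^j$, each describing a configuration of $M$. It also checks the initial configuration, the final halting state, and the control transitions, including zero tests.

It remains to check the counter updates. For two consecutive blocks and one counter, the update is an equation $|A|=|B|$. Here $A$ and $B$ are the cells carrying that counter's letter in the two blocks. For an increment or decrement, the set that should be larger is checked to be nonempty and its first cell is omitted.

In case 5, the program checks $|A|=|B|$ by advancing two near pointers in lockstep. In the other cases it checks $|A|\le|B|$ and $|B|\le|A|$ separately, as follows.

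*Checking $|A|\le|B|$.* We use two further pointer fields $c$ and $d$, with separate copies for even and odd pairs of consecutive blocks. The test uses $c$ on $A$ and $d$ on $B$, so different tests use different links.

The program sets `flag` on $B$. For each $x\in A$ in list order, it loads $y:=x\to c$ and checks that $y$ is non-nil and flagged. Thus $c$ maps $A$ into $B$. It enforces injectivity using the relaxation at hand.

1. It clears the flag through the far pointer $y$.
2. It loads $y\to d$ and checks that the result equals the near pointer $x$.
3. Beforehand, it visits each cell of $B$, checks that its field $d$ is non-nil, and copies the `id` of that field's target into the cell's field `tmp`. Now it loads $y\to\mathit{tmp}$ and checks that this equals the near stamp $x\to\mathit{id}$.
4. It loads $y\to\mathit{id}$ and checks that this exceeds the stamp loaded for the previous element of $A$, if there is one.

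Finally it clears all flags on $B$.

In each variant, passing the test makes $c$ injective on $A$. Conversely, suppose that $|A|\le|B|$. Choose $c$ to be an order-preserving injection. Choose $d$ to be its inverse on the image, and to point to the root on the rest of $B$. Then the test passes.

If all tests pass, the program dereferences $\mathbf{nil}$. Some input makes this happen exactly when $M$ halts, and every other execution from the precondition exits normally. Each variant uses only its own relaxation of Definition 2.

In the first four cases, each test makes a bounded number of passes over two consecutive blocks, with detours of at most one tree edge. Each block takes part in a bounded number of tests. Hence a valid thickness bound is computable from $M$. ∎
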